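# Depth and Diversity from a Single Dynamic Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking for an ambiguous query can serve many intents or serve a few in depth, and each diminishing-returns measure strikes this balance differently. We determine how severe the conflict is and show that click feedback removes it up to a constant. For binary relevance, we ask for one ranking that competes, under every measure at once, with the best static ranking tailored to that measure. A static ranking of length $k$ can guarantee only a $(1+o(1))\ln\ln k/\ln k$ fraction, and this is tight. In contrast, always showing the document most likely to be relevant given the clicks so far guarantees $1/2$ for every concave utility and every position discount. No deterministic dynamic ranking guarantees more. For cutoff and cascade measures the guarantee rises to $1-1/e$, which is optimal in polynomial time unless P = NP. For users who want $c$ results it is $1-c^ce^{-c}/c!$, the NP-hardness threshold for static rankings built for that particular $c$. Two levels already give a constant, provided that rows may share documents. Finally, the $1-1/e$ guarantee can be learned from clicks alone, without intent labels and without choosing a measure.

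## 1 Introduction

Users who issue the same query often want different things. The probability ranking principle [20] orders documents by their probability of relevance, and so may spend the whole ranking on the most common intent. Diversification protects the other intents but leaves fewer results for each. The usual response is to fix a concave function $g$, giving the value of $x$ relevant results, and to optimize for it. The ranking then depends on a choice of $g$ that is hard to justify.

Brandt et al. [4] proposed rankings that adapt to clicks. Raman, Joachims and Shivaswamy [19] developed a two-level version in order to obtain diversity without giving up depth. Their algorithm, however, takes $g$ as input, and their experiments show that optimizing one extreme measure hurts the other. This leaves the underlying question open: can one ranking be nearly as diverse as the most diverse static ranking, nearly as deep as the deepest, and nearly as good as the best for every compromise in between?

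We show that a dynamic ranking can do this and a static ranking cannot. Table 1 summarizes the results.

| Type of ranking | Measures served at once | Guaranteed ratio |
|---|---|---|
| Static | all $g$, cutoff $k$ | $(1+o(1))\frac{\ln\ln k}{\ln k}$, tight |
| Two or more levels, disjoint rows | all $g$, cutoff $k$ | the same, tight |
| Two levels, shared documents | all $g$, cutoff $k$ | a constant |
| Ranking tree | all cascade measures | $1-1/e$, optimal in polynomial time |
| Ranking tree | the whole family of [19] | $1/2$, optimal for deterministic trees |

*Table 1: Worst-case fraction of each measure's static optimum that a single ranking can secure.*

The last two rows are attained by the probability ranking principle itself, applied again after each click or skip. It has no diversity parameter. Our main technical result (Theorem 2) shows that this rule does better than the usual greedy bound: it attains, for all depths $c$ at once, the ratios that static algorithms reach by rounding a separate linear program for each $c$.

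We also give an online algorithm that learns from clicks for all cascade measures simultaneously. Learning from implicit feedback was posed as an open problem in [19].

## 2 Related Work

Static diversification has been approached through novelty [6], coverage [8, 18] and intent-aware measures [1, 7, 9]. Chen and Karger [8] choose each document as if all earlier ones were irrelevant. Their ranking is the path that our rule takes for a user who never clicks. Coverage is NP-hard to approximate beyond $1-1/e$ [10]. Barman et al. [3] obtained the ratio $1-c^ce^{-c}/c!$ for $g(x)=\min(x,c)$ by linear programming. Barman, Fawzi and Fermé [2] extended this to other concave $g$ and proved matching NP-hardness. These algorithms need to know $g$.

The rule we analyze is not new. For linear $g$ it is the myopic algorithm of Brandt et al. [4], who proved that it then does at least as well as the best static ranking. Other interactive ranking principles appear in [12, 21]. Like [4], we compare against static rankings. Against the best *dynamic* ranking, myopic search can be arbitrarily poor [13].

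Approximating all concave objectives at once has been studied in resource allocation [14] and network design [15]. From that work we borrow the reduction to the functions $\min(x,c)$ and the idea of keeping one solution each time the optimum doubles. The upper bound on static utility in Theorem 1 adapts the locally greedy argument of [11].

Our learner extends ranked bandits [18], and its analysis follows the online greedy method [17, 22]. Those methods serve one objective. Kwon et al. [16] study the harder task of learning the best adaptive policy over latent user types, with a sample bound exponential in the smaller of the number of types and the session length.

## 3 Dynamic Rankings

Consider three intents with probabilities $0.6$, $0.3$ and $0.1$, each with three relevant documents of its own, and users who view three results. Showing only the first intent's documents gives $1.8$ relevant results on average and covers $60\%$ of users. Showing one document per intent covers everyone but gives one relevant result. Now try the intents in order and stay with an intent once it is clicked. This covers everyone and gives $2.5$ relevant results. We will see that much of this survives when intents overlap arbitrarily.

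Let $\mathcal D$ be the set of $n$ candidate documents. A random intent determines the set $R\subseteq\mathcal D$ of relevant documents, and the distribution of $R$ is arbitrary. As in [19], the **user model** is that a user clicks a viewed document exactly when it lies in $R$. No user is shown a document twice.

- A **static ranking** is a list $\theta$ of distinct documents.
- A **ranking tree** [4] chooses each document as a function of the earlier clicks and skips.
- A **two-level ranking** [19] is a list of **rows**, each consisting of a **head** and a list of **tail** documents. The user scans the heads. After clicking one, she reads its tail and then returns to the heads. Deeper nesting is defined in the same way.

Rows are **disjoint** if no document occurs twice in the whole structure, as [19] requires. Otherwise, documents that the user has already seen are omitted from her view.

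For any ranking, $r_i\in\{0,1\}$ denotes the relevance of the $i$-th document viewed, and $N_k=r_1+\dots+r_k$. Every viewed document thus costs one position, as in the comparison of static and dynamic rankings in [19].

## 4 Performance Measures

Let $g$ be concave and non-decreasing with $g(0)=0<g(1)$. Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be discounts that vanish beyond position $n$. The family of [19] consists of the measures

$$U_{g,\gamma}=\mathbf E\,g\Big(\sum_i\gamma_ir_i\Big).\tag{1}$$

The **cutoff measures** $\mathbf E\,g(N_k)$ are a special case. We write $\mathrm{SAT}_c$ for the cutoff measure with $g(x)=\min(x,c)$, so $\mathrm{SAT}_1$ is intent coverage.

Placing the discount outside $g$ gives the **cascade measures**

$$\mathbf E\sum_i\gamma_i\big(g(N_i)-g(N_{i-1})\big)=\sum_k(\gamma_k-\gamma_{k+1})\,\mathbf E\,g(N_k).\tag{2}$$

These include intent-aware precision and DCG [1], $\alpha$-DCG [9], and ERR-IA with binary grades [7].

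**Definition 1.** A ranking $\pi$ has **ratio** $\alpha$ for a family of measures if $U(\pi)\ge\alpha\,U(\theta)$ for every $U$ in the family and every static ranking $\theta$. For a randomized ranking, $U(\pi)$ is the expected utility.

On the non-negative integers, every $g$ can be written as

$$g(x)=\sum_{c\in\{1,2,\dots,\infty\}}w_c\min(x,c),\qquad w_c\ge0,\qquad\sum_{c'\ge c}w_{c'}=g(c)-g(c-1).\tag{3}$$

Hence a ranking with ratio $\alpha$ for $\mathrm{SAT}_1,\dots,\mathrm{SAT}_k$ at cutoff $k$ has ratio $\alpha$ for all $g$ at that cutoff.

## 5 Computing Dynamic Rankings

Algorithm 1 uses neither $g$ nor $\gamma$. With $m$ explicitly listed intents it takes $O(mn)$ time per position.

> **Algorithm 1 (myopic ranking).** For $i=1,2,\dots$:
> 1. Among the documents not yet shown, show a document $d_i$ that maximizes $\mathbf P[d_i\in R\mid r_1,\dots,r_{i-1}]$.
> 2. Observe $r_i$.

### 5.1 All measures at once

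Whatever the measure, the value of the next click is determined by the clicks already observed. The greedy choice is therefore the same for all measures.

**Theorem 1.** *Algorithm 1 has ratio $1/2$ for the family (1). For every $\varepsilon>0$ there is an instance on which no deterministic ranking tree has ratio $1/2+\varepsilon$ for this family.*

*Proof.* Fix $g$, $\gamma$ and $\theta=(e_1,e_2,\dots)$. For Algorithm 1, put

$$S_i=\sum_{j\le i}\gamma_jr_j,\qquad S=S_n,\qquad\Delta_i=g(S_{i-1}+\gamma_i)-g(S_{i-1}).$$

Then $g(S)=\sum_ir_i\Delta_i$. Let $y_i=1$ if $e_i\in R\setminus\{d_1,\dots,d_{i-1}\}$, and $y_i=0$ otherwise. A relevant $e_i$ with $y_i=0$ was shown earlier and contributes at least $\gamma_i$ to $S$. By monotonicity and concavity,

$$g\Big(\sum_i\gamma_i\mathbf 1[e_i\in R]\Big)\le g\Big(S+\sum_i\gamma_iy_i\Big)\le g(S)+\sum_iy_i\Delta_i.$$

Given $r_1,\dots,r_{i-1}$, the number $\Delta_i\ge0$ is fixed, and the conditional mean of $y_i$ is at most that of $r_i$. Taking expectations gives $U_{g,\gamma}(\theta)\le2\,\mathbf E\,g(S)$.

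For the second claim, fix an integer $s>1/\varepsilon$ and take two groups of users, each of probability $1/2$.

- Group A is a single intent with $s$ relevant documents.
- Group B has $s^2$ equally likely intents. One document $e$ is relevant to all of them, and each has $s^2$ private documents.

No document is relevant to both groups. Let $g(x)=\min(x,1)$ and $\gamma_1=1$. We choose the other discounts after seeing the first document of the tree.

Suppose that document is relevant to A. Set $\gamma_2=\dots=\gamma_{s+1}=1/s$ and all later discounts to zero. Listing $e$ and then the documents of A gives utility $1$. In the tree, the intents of B follow a common path until they click a private document. So at most $s$ of them click one within the first $s+1$ positions, and the rest gain at most $1/s$. The tree has utility at most $1/2+1/s$.

Otherwise, set $\gamma_2=\dots=\gamma_{s^4+1}=1/s^2$ and all later discounts to zero. Listing a document of A and then all private documents gives utility $1$. In the tree, group A gains at most $1/s$, so the utility is again at most $1/2+1/s$. ∎

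### 5.2 Sharp guarantees for every depth

For cascade measures much more is true. Let

$$\alpha_0=0,\qquad\alpha_c=1-\frac{c^ce^{-c}}{c!},\qquad\beta_g=\sum_{c\ge1}(\alpha_c-\alpha_{c-1})\,\frac{g(c)-g(c-1)}{g(1)}.$$

**Theorem 2.** *On every cascade measure, Algorithm 1 obtains at least $\beta_g\ge1-1/e$ times the utility of the best static ranking. In particular, it has ratio $\alpha_c$ for $\mathrm{SAT}_c$, simultaneously for all $c$ and all cutoffs.*

For the four functions studied in [19], namely $x$, $\sqrt x$, $\log(1+x)$ and $\min(x,2)$, the ratio $\beta_g$ is at least $1$, $0.71$, $0.73$ and $0.729$ respectively. By Stirling's formula, $\alpha_c\ge1-1/\sqrt{2\pi c}$.

The proof compares the clicks with a Poisson process. Two difficulties arise. The algorithm uses up documents of the ranking it is compared with, and its clicks may fall on the users who need them least. We handle both by strengthening the induction hypothesis. Define

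$$F(a,\mu)=\mathbf E\min(a,\mathrm{Poi}(\mu)),\qquad F'(a,\mu)=\frac{\partial F}{\partial\mu}=\mathbf P[\mathrm{Poi}(\mu)<a].$$

The function $F$ is concave in $\mu$, and $F(a,\mu)-F(a-1,\mu)=1-F'(a,\mu)$. The identity $\mathbf E(\mathrm{Poi}(c)-c)^+=c\,\mathbf P[\mathrm{Poi}(c)=c]$ gives $F(c,c)=c\,\alpha_c$.

**Lemma 1.** *Let $1\le a\le b$ be integers and $\tau\in[0,1]$. Put $f=F(a,b\tau)$ and $f^-=F(a-1,(b-1)\tau)$. Then*

$$\text{(i)}\quad f^-\le\frac{b-1}{b}\,f,\qquad\qquad\text{(ii)}\quad1+f^--f\ge(1-\tau)\,F'(a,b\tau).$$

*Proof.* Let $Y\sim\mathrm{Poi}((b-1)\tau)$ and $Z\sim\mathrm{Poi}(\tau)$ be independent, and let $\kappa=(b-1)/b$. Then $\mathbf E[Y\mid Y+Z]=\kappa(Y+Z)$. Since $a\le b$, we also have $a-1\le\kappa a$. Jensen's inequality gives

$$f^-\le\mathbf E\min\big(a-1,\kappa(Y+Z)\big)\le\kappa f.$$

For (ii), we have $1+f^-=\mathbf E\min(a,Y+1)$, while Jensen's inequality in $Z$ gives $f\le\mathbf E\min(a,Y+\tau)$. The difference between these two expectations is $(1-\tau)\mathbf P[Y<a]\ge(1-\tau)\mathbf P[Y+Z<a]$. ∎

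**Lemma 2.** *Let $\theta$ be a set of $u\ge\max(s,1)$ candidate documents, and let $X=|R\cap\theta|$. For all integers $0\le a\le b$ with $b\ge1$, Algorithm 1 satisfies*

$$\mathbf E\min(N_s,a)\ \ge\ \frac{\mathbf E\min(X,b)}{b}\;F\Big(a,\frac{bs}{u}\Big).$$

*Proof.* We use induction on $s$, over all distributions and candidate sets. The right side is zero if $s=0$ or $a=0$, so assume $s,a\ge1$.

Put $x=\min(X,b)$ and $\xi=x/b\in[0,1]$. Let $d$ be the first document shown, $r$ its relevance, and $q=\mathbf E\,r$. No document of $\theta$ is more likely to be relevant than $d$, so

$$q\ge\frac{\mathbf E X}{u}\ge\frac bu\,\mathbf E\xi.\tag{4}$$

After this step, the algorithm continues as Algorithm 1 for the conditional distribution on $\mathcal D\setminus\{d\}$. We claim that

$$\mathbf E\min(N_s,a)\ge\mathbf E[\xi]\,F(a,\mu)+q\lambda\,F'(a,\mu)\tag{5}$$

for some $\mu,\lambda\ge0$ with $\mu+\lambda b/u=bs/u$. By (4) and the concavity of $F$, the right side of (5) is at least $\mathbf E[\xi]\,F(a,bs/u)$, which proves the lemma. It remains to establish (5).

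*Case $d\notin\theta$.* Take $\mu=b(s-1)/u$ and $\lambda=1$. Apply the hypothesis with $(a,b)$ after a skip and with $(a-1,b)$ after a click:

$$\begin{aligned}\mathbf E\min(N_s,a)&\ge\mathbf E\big[(1-r)\,\xi F(a,\mu)+r\big(1+\xi F(a-1,\mu)\big)\big]\\&=\mathbf E[\xi]\,F(a,\mu)+\mathbf E\big[r\big(1-\xi(1-F'(a,\mu))\big)\big].\end{aligned}$$

Since $\xi\le1$, this gives (5).

*Case $d\in\theta$.* Let $\tau=(s-1)/(u-1)$, with $\tau=0$ if $s=1$. Take $\mu=b\tau$ and $\lambda=1-\tau$. Then

$$\mu+\lambda b/u=\frac bu\big(\tau(u-1)+1\big)=\frac{bs}{u}.$$

Define $f$ and $f^-$ as in Lemma 1. We apply the hypothesis to $\theta\setminus\{d\}$; if $s=1$, then $f=f^-=0$ and no hypothesis is needed.

After a skip, $X$ is unchanged. Using $(a,b)$, the remaining steps earn at least the conditional mean of $\xi f$.

After a click, $X$ drops by one. If $a\ge2$, use $(a-1,b-1)$. The remaining steps then earn at least the conditional mean of

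$$\frac{x-1}{b-1}\,f^-=f^--\frac{b-x}{b-1}\,f^-\ \ge\ f^--(1-\xi)f,$$

where the inequality is Lemma 1(i). If $a=1$, the final expression is non-positive and so is still a lower bound.

Adding the click itself and combining the two branches,

$$\mathbf E\min(N_s,a)\ge\mathbf E[\xi]\,f+q\,(1+f^--f).$$

Lemma 1(ii) now gives (5). ∎

*Proof of Theorem 2.* Let $X$ count the relevant documents among the first $k$ of a static ranking. Lemma 2 with $s=u=k$ and $a=b=c$ gives

$$\mathbf E\min(N_k,c)\ge\alpha_c\,\mathbf E\min(X,c).$$

Letting $c\to\infty$ gives the same inequality with $\alpha_\infty=1$. Lemma 1(i) with $a=b$ and $\tau=1$ shows that $\alpha_c$ is non-decreasing, so $\beta_g\ge\alpha_1=1-1/e$.

Both $\alpha_c$ and $\min(X,c)$ are non-decreasing in $c$. By (3) and Chebyshev's sum inequality,

$$\mathbf E\,g(N_k)\ge\mathbf E\sum_cw_c\alpha_c\min(X,c)\ge\frac{\sum_cw_c\alpha_c}{\sum_cw_c}\;\mathbf E\,g(X)=\beta_g\,\mathbf E\,g(X).$$

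The last equality is summation by parts. Summing over cutoffs with the weights in (2) completes the proof. ∎

These constants are sharp in three senses.

1. **The analysis is tight for every $c$.** Let a uniformly random $c$-subset of $k$ documents be relevant. Add $k$ decoys, each independently relevant with probability $c/k$. With ties broken toward decoys, $N_k$ is binomial, and the $\mathrm{SAT}_c$ ratio tends to $\alpha_c$ as $k\to\infty$.
2. **Efficient static algorithms cannot guarantee more.** For fixed $c$ and $\varepsilon>0$, approximating the best static ranking for $\mathrm{SAT}_c$ within $\alpha_c+\varepsilon$ is NP-hard [2], even though $c$ is known.
3. **Efficient dynamic algorithms cannot beat $1-1/e$ for the family.** The $\mathrm{SAT}_1$ utility of a tree equals that of its all-skip path. A ratio of $1-1/e+\varepsilon$ would therefore approximate maximum coverage within that factor, which is NP-hard [10].

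## 6 Static vs. Two-Level Rankings

We now ask how much interaction is needed for a constant ratio. Throughout this section the cutoff $k\le n$ is fixed, the family consists of all cutoff-$k$ measures, and rankings may be randomized. Let $\mathrm{OPT}_c$ be the static optimum for $\mathrm{SAT}_c$.

### 6.1 Static rankings and disjoint rows

**Theorem 3.** *Every instance has a static ranking with ratio $(1-o(1))\ln\ln k/\ln k$. There are instances on which no static ranking, and no ranking with disjoint rows and any number of levels, has ratio above $(1+o(1))\ln\ln k/\ln k$.*

*Proof.* For the first claim, let $B=\lceil\ln k/(\ln\ln k)^2\rceil$ and $J=\lceil\ln k/\ln B\rceil$. Then $J=(1+o(1))\ln k/\ln\ln k$ and $B/J\to0$. For each $j\le J$, take an optimal list $\theta_j$ for $\mathrm{SAT}_{B^j}$. Include a uniformly random subset of $\lfloor k/J\rfloor$ of its documents in the ranking.

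Given $c\le k$, choose $j$ with $B^{j-1}\le c\le B^j$. For a fixed intent, mark $x=\min(|R\cap\theta_j|,B^j)$ relevant documents of $\theta_j$, and let $Z$ count the marked documents that are sampled. Then

$$\mathbf EZ=\frac{\lfloor k/J\rfloor}{k}\,x\le\frac{cB}{J},\qquad\mathbf E[Z(Z-1)]\le(\mathbf EZ)^2.$$

Since $\min(Z,c)\ge Z-Z(Z-1)/c$, this intent gains at least $(1-B/J)\,\mathbf EZ$. Averaging over intents gives at least $(1-o(1))\mathrm{OPT}_{B^j}/J\ge(1-o(1))\mathrm{OPT}_c/J$.

For the second claim, set $K=\lceil\ln\ln k\rceil$ and $B=K\lceil\ln k\rceil$. Let $J$ be the largest integer with $B^{J+2}\le k$, so again $J=(1+o(1))\ln k/\ln\ln k$.

There are $J$ groups of users. Group $j$ has depth $c_j=B^j$, weight $K^j/c_j$, and $k$ documents of its own. For a user in the group, each of these documents is relevant independently with probability $c_j/k$, and nothing else is relevant. We leave the weights unnormalized, which does not affect ratios.

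A group-$j$ user's number of relevant documents has mean $c_j$ and variance at most $c_j$. Listing the group's documents therefore shows that

$$\mathrm{OPT}_{c_j}\ge K^j\big(1-B^{-1/2}\big).$$

Now take any ranking with disjoint rows; a static ranking is a special case. Let $\rho_ik$ be the expected number of group-$i$ documents among its first $k$ top-level entries, so $\sum_i\rho_i\le1$.

A document below the top level has a unique parent and earns a click only if both are relevant. For a group-$i$ user this has probability at most $(c_i/k)^2$. Her expected number of clicks is thus at most

$$c_i\rho_i+c_i^2/k\le c_i(\rho_i+B^{-2}).\tag{6}$$

Under $\mathrm{SAT}_{c_j}$, use (6) for the groups $i\le j$ and the cap $c_j$ for the groups $i>j$. The utility divided by $K^j$ is at most

$$\sum_{i\le j}K^{i-j}(\rho_i+B^{-2})+\sum_{i>j}(K/B)^{i-j}.$$

The average of this expression over $j$ is at most

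$$\frac{K}{K-1}\Big(\frac1J+B^{-2}\Big)+\frac1{\lceil\ln k\rceil-1}=\frac{1+o(1)}{J}.\tag{7}$$

Some $j$ is no better than the average. ∎

The construction uses only pairwise independence. By Carathéodory's theorem, $O(k^2)$ intents per group therefore suffice.

### 6.2 Rows that share documents

Theorem 3 shows that the disjoint two-level rankings of [19] do not escape the trade-off in the worst case. Once rows may overlap, reacting to a single click is enough. The idea is that a list giving users $c$ relevant results can be tested by showing about a $1/c$ fraction of it.

**Theorem 4.** *A randomized two-level ranking with ratio $1/140$, whose rows may share documents, can be computed in polynomial time.*

*Proof.* For each $c\le k$, compute a greedy list of $k$ documents for $\mathrm{SAT}_c$. Let $v_c$ be the best $\mathrm{SAT}_c$ utility among all these lists. Then $v_c\ge(1-1/e)\mathrm{OPT}_c$ by [17]. Also $v_c$ is non-decreasing and $v_c/c$ is non-increasing.

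If $k\le3$, the list attaining $v_1$ suffices, since $\mathrm{OPT}_c\le k\,\mathrm{OPT}_1$. So assume $k\ge4$ and $v_1>0$.

*Construction.* Set $c_{-1}=c_0=1$. For $i\ge0$, let $c_{i+1}$ be the least $c\le k$ with $v_c\ge2v_{c_i}$, stopping when there is none. Then $c_{i+1}\ge2c_i$. Let $\theta_i$ attain $v_{c_i}$.

Each document of $\theta_i$ becomes a head of *scale* $i$ independently with probability $1/(10c_{i-1})$. Its tail is the rest of $\theta_i$ in random order. List the rows by decreasing scale. The expected number of heads is at most $3k/10$.

*Analysis.* Fix $i$, and call an intent *eligible* if $X=|R\cap\theta_i|\ge c_{i-1}$. For $i=0$, eligible intents account for all of $v_{c_0}$. For $i\ge1$, the other intents account for at most $v_{c_{i-1}}\le v_{c_i}/2$. So eligible intents always account for at least half of $v_{c_i}$.

Fix an eligible intent and put $x=\min(X,c_i)$. Call a scale $j>i$ *bad* if $|R\cap\theta_j|<c_i$. Consider two independent events:

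- Some head of scale $i$ is relevant. This has probability at least $1-e^{-1/10}>0.095$.
- No head of a bad scale is relevant. This has probability at least $1-\sum_{j>i}c_i/(10c_{j-1})\ge0.8$.

When both occur, the first row that the user opens contains at least $x$ relevant documents, counting its head.

Before opening it she sees only irrelevant heads. Let $H$ be the total number of irrelevant heads. It is independent of which relevant documents became heads, and $\mathbf EH\le3k/10$. She therefore views each document of that row within the cutoff with probability at least

$$\mathbf E\Big[\Big(1-\frac{H}{k-1}\Big)^+\Big]\ge1-\frac{3k}{10(k-1)}\ge0.6.$$

Omitting repeated documents can only help her. The $\mathrm{SAT}_{c_i}$ utility is thus at least

$$\tfrac12\cdot0.095\cdot0.8\cdot0.6\;v_{c_i}\ge v_{c_i}/44.$$

For any $c\le k$, take the largest $i$ with $c_i\le c$. Then $v_c<2v_{c_i}$, so the $\mathrm{SAT}_c$ utility is at least $v_c/88\ge\mathrm{OPT}_c/140$. Equation (3) completes the proof. ∎

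We have not tried to optimize this constant.

### 6.3 Noisy clicks

Suppose now that utility counts relevant documents but clicks report relevance imperfectly, with independent errors. The two kinds of error have very different effects.

**Proposition 1.**

*(a) If each relevant document is clicked with probability $p$ and irrelevant ones never are, then Algorithm 1, run on the distribution of clicks, has ratio $p\beta_g$.*

*(b) If relevant documents are always clicked and each irrelevant one is clicked with a fixed probability $\eta\in(0,1)$, there are instances on which no ranking tree has ratio above $(2+o(1))\ln\ln k/\ln k$.*

*Proof.* (a) Apply Theorem 2 to the set $R'\subseteq R$ of documents that would be clicked. For a static list $\theta$, let $X=|R\cap\theta|$ and $X'=|R'\cap\theta|$. Concavity gives $\mathbf E[g(X')\mid X]\ge p\,g(X)$. The number of relevant documents viewed is at least the number of clicks, so the claim follows.

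(b) Use the instance of Theorem 3, with $J$ now the largest integer such that $B^{J+2}\le\sqrt k$. Let $\rho_i$ be the expected fraction of displayed documents that belong to group $i$ when clicks are pure noise of rate $\eta$.

For a group-$i$ user, each step differs from pure noise by Kullback–Leibler divergence at most $(c_i/k)^2/\eta$. By the chain rule and Pinsker's inequality, the two sessions are within total variation distance $c_i/\sqrt{\eta k}\le B^{-2}/\sqrt\eta$.

Each displayed document of her group is relevant with probability $c_i/k$, independently of the past. So she views at most $c_i(\rho_i+B^{-2}/\sqrt\eta)$ relevant documents in expectation. Using this in place of (6), the calculation (7) again gives $(1+o(1))/J$. ∎

If utility counts clicks instead, Theorems 1 and 2 apply directly with $R$ the set of documents that would be clicked.

## 7 Learning Dynamic Rankings

Algorithm 1 needs the distribution of intents, which is rarely available. For cascade measures, however, the value of the next click depends only on the position and the number of earlier clicks. A triangular array of bandits can therefore replace the whole tree.

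We use the anytime version of Exp3. On any fixed sequence of $T'$ reward vectors in $[0,1]^n$, its expected regret is at most $2\sqrt{T'n\ln n}$ [5, Theorem 3.1].

> **Algorithm 2.** Keep one copy $A_{i,x}$ of Exp3 over $\mathcal D$ for each $0\le x<i\le k$. In every session, at position $i$ after $x$ clicks:
> 1. Draw a document $d$ from $A_{i,x}$.
> 2. If $d$ has not been shown in this session, show it and reward $A_{i,x}$ with the observed click.
> 3. Otherwise show the first unshown document in a fixed order and give reward $0$. A click on it still counts toward $x$.

Keeping only the copies with $x=0$ essentially gives the ranked bandits of [18].

**Theorem 5.** *Fix any sequence of users $R_1,\dots,R_T$. Let $N_j^t$ be the number of clicks in the first $j$ positions of session $t$ under Algorithm 2. For every $g$, every $j\le k$ and every set $\theta$ of $j$ documents,*

$$\mathbf E\sum_{t}g(N_j^t)\ \ge\ \Big(1-\frac1e\Big)\sum_tg(|R_t\cap\theta|)\;-\;2j\sqrt{g(1)\,g(j)\,Tn\ln n}.$$

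*Proof.* Put

$$\Delta(x)=g(x+1)-g(x),\qquad G_i=\mathbf E\sum_tg(N_i^t),\qquad G^*=\sum_tg(|R_t\cap\theta|).$$

Fix $i\le j$. Let $y_t(d)=1$ if $d\in R_t$ and $d$ was not shown before position $i$ of session $t$, and $y_t(d)=0$ otherwise. This is the reward that document $d$ would earn at that position. By concavity,

$$g(|R_t\cap\theta|)\le g(N_{i-1}^t)+\Delta(N_{i-1}^t)\sum_{d\in\theta}y_t(d).\tag{8}$$

Condition on all random choices at positions below $i$. These do not depend on the bandits at position $i$. The conditioning fixes the $T_x$ sessions that use $A_{i,x}$, together with their reward vectors. The regret bound therefore applies to each $A_{i,x}$.

Weight the bound for $A_{i,x}$ by $\Delta(x)$ and sum over $x$. Since rewards never exceed clicks, every document $d$ satisfies

$$\mathbf E\sum_t\Delta(N_{i-1}^t)\,y_t(d)\le G_i-G_{i-1}+2\,\mathbf E\sum_{x<j}\Delta(x)\sqrt{T_x\,n\ln n}.$$

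We have $\sum_xT_x=T$ and $\sum_{x<j}\Delta(x)^2\le g(1)g(j)$. By Cauchy–Schwarz, the last term is at most $E=2\sqrt{g(1)g(j)Tn\ln n}$.

Summing (8) over sessions gives $G^*-G_{i-1}\le j\,(G_i-G_{i-1}+E)$, that is,

$$G^*-G_i\le(1-1/j)(G^*-G_{i-1})+E.$$

Iterating from $G_0=0$ yields $G^*-G_j\le G^*/e+jE$. ∎

By (2), the same algorithm earns $1-1/e$ of the best static ranking in hindsight on every cascade measure supported on the first $k$ positions. The additive loss is at most $2\big(\sum_i\gamma_i\big)\sqrt{g(1)g(k)Tn\ln n}$. The measure can be chosen after the system has been run.

## 8 Conclusions and Future Work

For static rankings, serving depth and diversity together costs a factor of about $\ln k/\ln\ln k$ in the worst case. With reliable clicks it costs only a constant. Ranking by conditional probability of relevance attains the best possible deterministic constant for the family of [19] and the best polynomial-time constant for cascade measures. Two levels suffice for a constant if rows may share documents, and the cascade guarantee can be learned from clicks.

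Several questions remain. The impossibility in Theorem 1 is for deterministic trees, and a randomized tree might reach $1-1/e$ on the whole family (1). We have shown $\beta_g$ to be the exact ratio of Algorithm 1 only for the measures $\mathrm{SAT}_c$ and for linear $g$. The best constant for two levels is also unknown. Finally, our results assume binary relevance, and the corresponding trade-off for graded relevance remains to be determined.

## References

[1] R. Agrawal, S. Gollapudi, A. Halverson, and S. Ieong. Diversifying search results. *WSDM*, 2009.

[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[3] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *IPCO*, 2020.

[4] C. Brandt, T. Joachims, Y. Yue, and J. Bank. Dynamic ranked retrieval. *WSDM*, 2011.

[5] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

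[6] J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.

[7] O. Chapelle, S. Ji, C. Liao, E. Velipasaoglu, L. Lai, and S.-L. Wu. Intent-based diversification of web search results: metrics and algorithms. *Information Retrieval*, 14(6), 2011.

[8] H. Chen and D. Karger. Less is more: probabilistic models for retrieving fewer relevant documents. *SIGIR*, 2006.

[9] C. Clarke et al. Novelty and diversity in information retrieval evaluation. *SIGIR*, 2008.

[10] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[11] M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

[12] N. Fuhr. A probability ranking principle for interactive information retrieval. *Information Retrieval*, 11(3), 2008.

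[13] R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. *ICML*, 2012.

[14] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4), 2006.

[15] A. Goel and I. Post. One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. *FOCS*, 2010.

[16] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

[17] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[18] F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.

[19] K. Raman, T. Joachims, and P. Shivaswamy. Structured learning of two-level dynamic rankings. arXiv:1108.2754, 2011.

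[20] S. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 33(4), 1977.

[21] M. Sloan and J. Wang. Dynamic information retrieval: theoretical framework and application. arXiv:1601.04605, 2016.

[22] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
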